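# Coresets for k-Center Clustering When Whole Users Leave

Claude

*Autonomous unpublished manuscript*

## Abstract

A deletion-robust coreset for k-center clustering must still contain good centers after z points are erased. An erasure request, however, usually removes everything that one user has contributed. We ask what can be guaranteed when z *users* leave, each owning arbitrarily many points of a general metric space, and the centers are compared with the optimum of the remaining data.

We give a deterministic polynomial-time 4-approximation that keeps k(2z+1) points, and we show that 4 is the best factor for summaries of polynomial size. Below 4, for large k and z, any summary from which the centers can be recovered without further distance queries needs $z^{\Omega(\min\{\sqrt k,\,z^{1/8}\})}$ bits. If the coreset only has to *contain* good centers, the threshold is 3. The optimal size is Θ(kz) from factor 3 on, whereas for factors in [2,3) and every fixed k ≥ 2 it is $z^{k-o(1)}$. The lower bounds are unconditional and also hold for randomized algorithms whose output is hidden from the adversary.

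**Keywords:** k-center clustering, deletion robustness, coreset, lower bound

## 1 Introduction

The k-center problem asks for k points of a data set that minimize the largest distance from a data point to its nearest center. Li, Wang, and Mathioudakis [7] introduced a deletion-robust version, played in two phases. An algorithm first extracts a coreset. An adversary then deletes z points, and the centers must be chosen from what is left of the coreset. They obtain a 4-approximation with O(kz) points.

Their main motivation is the right to be forgotten. That right belongs to people, and one person may own many photographs, ratings, or locations. Likewise, a failed server takes all of its records with it. A budget counted in points must then grow with the largest contribution, which may be most of the data. This leads to our question:

> *If z whole users leave, how well can the remaining data be clustered from a summary whose size is polynomial in k and z?*

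We compare with the optimum *after* deletion, as the experiments of [7] do. The optimum before deletion can be arbitrarily larger, because a single departing user may have determined it.

**Related Work.** Gonzalez's farthest-first algorithm, GMM, is a 2-approximation for k-center [3]. Running it on each part of a partition and again on the union of the outputs gives a 4-approximation [9]. With one part per user this tolerates any departures, but it stores k points for every user. Coresets for k-center with outliers [2], fault-tolerant k-center [6], and deletion-robust submodular maximization [10] count their exceptions in individual elements. Fault-tolerant coresets [12] protect against corruptions of the stored summary. Khanna et al. [5] prove polynomial space lower bounds for the diameter in dynamic streams. Our first phase is more powerful than a streaming algorithm, since it sees the whole input.

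Two works on the removal of groups are closest to ours. Surianarayanan, Kumar, and Sintos [14] study k-center with *set outliers* and use coresets to speed up their algorithms. There the algorithm chooses the z sets to discard, whereas we must prepare for every choice. Petruschka, Sapir, and Tzalik [11] study spanners that survive the failure of whole color classes, and find that this costs little more than surviving individual failures. We are not aware of earlier work on our question.

**Our Contributions.** The table summarizes the worst-case sizes.

| Factor | Coreset that contains a solution | Summary from which a solution can be found |
|---|---|---|
| α ≥ 4 | Θ(kz) | k(2z+1) points, in polynomial time |
| 3 ≤ α < 4 | Θ(kz) | at least $z^{\Omega(\min\{\sqrt k,z^{1/8}\})}$ bits for large k, z; at most $(z+2)^k$ points |
| 2 ≤ α < 3 | $z^{k-o(1)}$ for fixed k ≥ 2 | as in the row above |

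Section 3 proves the upper bounds. The factor 4 and the size O(kz) of [7] carry over to whole users and to the post-deletion optimum. Our main results are the two lower bounds. Section 4 shows that below factor 3, exhaustive branching over the departures has the optimal exponent. Section 5 shows that no encoding of polynomial size beats factor 4. Thus for factors in [3,4), a small coreset always contains a good solution, but no small amount of stored information identifies one. The paper is theoretical and reports no experiments.

## 2 Preliminaries

Let (X,d) be a metric space with n points, in which each point x has an *owner* o(x). Let k, z ≥ 1, and set d(x,∅) = ∞. A *deletion set* is a set D of at most z users. Its *survivors* are $X_D=\{x:o(x)\notin D\}$, and we consider only sets D that leave a survivor. Put

$$c_D(S)=\max_{x\in X_D}d(x,S),\qquad \mathrm{OPT}_D=\min_{S\subseteq X_D,\ |S|\le k}c_D(S).$$

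A set $S\subseteq X_D$ with |S| ≤ k is *α-approximate for D* if $c_D(S)\le\alpha\,\mathrm{OPT}_D$.

GMM starts from any point and repeatedly adds a point farthest from those already chosen, until it has k. If its input splits into k parts of diameter at most 2r, its output is within 2r of every input point [3].

**Definition 2.1 (User-robust coreset).** A set C ⊆ X is an *(α,z)-user-robust coreset* if it contains an α-approximate set for every deletion set D.

Like the definition in [7], this asks only that a solution exist. The next definition asks that it be found, and allows any encoding. Each point has a name of O(log n) bits.

**Definition 2.2 (Summary scheme).** The first phase of a *summary scheme* reads the whole input and writes B bits. The second phase receives these bits, D, and the names and owners of the deleted points. It has no other access to the metric, and it outputs the names of at most k points. Both phases have unlimited time and share random bits. The scheme is *α-approximate* if, for every input and every fixed D, its output is α-approximate with probability at least 2/3.

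A coreset stored with its names, owners, and distance table is such a summary. Our upper bounds are deterministic, so they hold against the *white-box* adversary of [7], who sees the coreset. Our lower bounds hold against the *gray-box* adversary, who does not. For coresets, this means that they bound the expected size of a random C that succeeds with probability 2/3 for each fixed D.

Two examples fix the range of interest.

- Every finite α requires k(z+1) points. Take k far-apart groups of z+1 points, all with different owners. Any point can be made the last survivor of its group.
- For α < 2, no bound in terms of k and z exists. Let k = z = 1, give all points different owners, and pair them up. Partners are at distance 2 and all other pairs at distance 1. Deleting a point makes its partner the only center of cost 1, so C = X is necessary.

The algorithm of [7] runs GMM and keeps z alternatives near each center. Choosing alternatives with different owners does not suffice here. Let k = 2 and z = 1 on the real line. One user owns 0 and 100, and the other users form tight groups near 1 and near 2. GMM may select 0 and 100, and may take every alternative for 0 from the first group. When that user leaves, the cost is about 1, while $\mathrm{OPT}_D$ is arbitrarily small.

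## 3 Algorithm

Our algorithm runs farthest-first on a distance that anticipates the departures:

$$\delta(x,C)=\max_{|D|\le z,\ o(x)\notin D}d(x,C\cap X_D).$$

Measuring a candidate under its worst failure set is the idea behind greedy fault-tolerant spanners [1, 11]. Here δ is easy to compute. It is the smaller of two numbers: the distance from x to the points of its own owner in C, and the (z+1)-th smallest of its distances to the points of the other users in C, taken one per user. Missing values count as ∞.

**Phase 1 (UserCoreset).** Call a point *eligible* if it is not in C and its owner has fewer than k points in C.

> **Algorithm 1: UserCoreset**
> 1. Set C ← ∅.
> 2. Repeat k(2z+1) times, stopping early if no point is eligible: add to C an eligible x that maximizes δ(x,C).
> 3. Return C.

**Phase 2 (UserSolution).** Given D, run GMM on $C\cap X_D$.

**Theoretical Analysis.**

**Lemma 3.1.** *If $X_D$ splits into k parts of diameter at most 2r, then $d(x,C\cap X_D)\le 2r$ for every $x\in X_D$.*

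*Proof.* Suppose that a survivor x violates the bound. Then δ(x,C′) > 2r for every C′ ⊆ C. Let Y list, in order, the points selected while x is eligible, followed by x. By the greedy rule, every y ∈ Y has δ greater than 2r with respect to its predecessors. This has two consequences.

1. Two points of Y with the same owner are more than 2r apart.
2. Each part contains at most z+1 points of Y. Otherwise these points have distinct owners by (1), and the last of them has z+1 predecessors within 2r. No deletion set removes all of those.

If x ever becomes ineligible, then Y contains k+1 points of the surviving user o(x). Two of them share a part, contradicting (1). Otherwise |Y| = k(2z+1)+1. But at most kz points of Y are deleted, and at most k(z+1) survive by (2). This is again a contradiction. □

**Theorem 3.2.** *Algorithm 1 returns a (3,z)-user-robust coreset of size at most k(2z+1), in polynomial time and with O(nkz) distance evaluations. For every D, Phase 2 takes O(k²z) time and returns centers of cost at most $4\min\{\mathrm{OPT}_D,\mathrm{OPT}_\emptyset\}$.*

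*Proof.* Apply Lemma 3.1 with $r=\mathrm{OPT}_D$. Replacing each optimal center by its nearest point of $C\cap X_D$ gives cost at most 3r.

Next let $r=\min\{\mathrm{OPT}_D,\mathrm{OPT}_\emptyset\}$, for which the hypothesis of the lemma still holds. Every survivor is within 2r of $C\cap X_D$, and GMM covers that set within 2r.

For the running times, it suffices to compute the distances from each selected point to all of X once, and to note that Phase 2 has O(kz) input points. □

Factor 2 is achievable by the standard device of branching on failures.

**Theorem 3.3.** *There is a (2,z)-user-robust coreset of size less than $\binom{k+z+1}{k}\le(z+2)^k$. A 2-approximate set can be read off from it when it is stored as a decision tree.*

*Proof.* A node of the tree is a pair (S,R), where S is a list of fewer than k points and R is a set of at most z users. The root is (∅,∅). The node stores a point $x\in X_R$ farthest from S. Its children are (S+x, R) and (S, R∪{o(x)}), whenever these respect the size limits and leave a survivor. The number of nodes is at most

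$$\sum_{i<k}\sum_{j\le z}\binom{i+j}{i}=\binom{k+z+1}{k}-1 .$$

Given D, start at the root. Accept x and move to the first child if x survives, and move to the second child otherwise. Stop after k acceptances. We always have R ⊆ D, so each accepted point is farthest from S in $X_R\supseteq X_D$. Hence the accepted points form a run of GMM on $X_D$. □

## 4 Lower Bound for Coresets

**Setup.** Both lower bounds use the following framework. A user is a pair (t,v) consisting of a *position* t and a *value* v. A *word* f assigns a value to each position. It *keeps* the users (t,f(t)) and deletes all others. There are at most z such users in total, so every word defines a deletion set.

The points are the vertices of a graph, and d is the graph distance truncated at 4. For every word that we use, some k survivors will have cost at most 1.

**Theorem 4.1.** *Fix k ≥ 2 and α < 3. For all sufficiently large z, there is an input on which every (α,z)-user-robust coreset has $\Omega_k\big((z/\log z)^k\big)$ points.*

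The idea is to give each point a family of sets of users, and to cluster it by the size of its largest surviving set. For any k points, we can then build another point that has a larger size than each of them in nearly every word that keeps it, so it shares no cluster with them. This adapts the classical coloring of a digraph by longest paths [13].

**Users and words.** Put

$$N=(k+1)^k,\qquad R=\lceil 3k\log_2z\rceil,\qquad H=3k^2NR.$$

The *label positions* are 1,…,k−1, and the *client positions* are k,…,k+H−1. Choose a prime q between z/(2(H+k)) and z/(H+k). For large z we have q ≥ H+k, so the positions are distinct elements of $\mathbb F_q$.

The values are the elements of $\mathbb F_q$, and the words are the $q^k$ polynomials of degree less than k. Two words agree at fewer than k positions. In particular, at most one word keeps any given k users.

We assign a client position τ(e) to every word e. Let J be a set of k−1 users, and let f, g be words, possibly equal. A word e ∉ {f,g} is *bad for (J,f,g)* if

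- e keeps J,
- e agrees with f at some client position that does not occur in J, and
- e(τ(e)) = g(τ(e)).

**Lemma 4.2.** *There is a choice of τ for which every triple has fewer than R bad words.*

*Proof.* Choose the τ(e) independently and uniformly. For a fixed triple, at most H words satisfy the first two conditions, at most one for each position. Each satisfies the third independently with probability less than k/H. So R of them do with probability at most

$$\binom HR(k/H)^R\le(3k/R)^R\le2^{-R}\le z^{-3k}.$$

There are fewer than $z^{3k}$ triples. □

**Points.** For each label position j and word e, there is a *relay* r(j,e), owned by (j,e(j)).

For each user u at a client position, u owns one *client* for every family Φ of sets of users with the following properties:

- {u} ∈ Φ, and every I ∈ Φ contains u and has size at most k;
- every label position occurring in a set I ∈ Φ is smaller than |I|;
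- Φ has at most $(k+1)^{j-1}$ sets of size j, for each j.

The *level* of Φ in a word e is the largest size of a set in Φ that e keeps, or 0 if there is none. It is positive exactly when the client survives. A client is *special for e* if its level in e is k. Each client is special for at most $(k+1)^{k-1}$ words.

The *hub* $h_e$ is the client consisting of the k sets

$$\{(\tau(e),e(\tau(e)))\}\cup\{(i,e(i)):1\le i<j\},\qquad j=1,\dots,k.$$

It is special for e and for no other word. If its level in g is j with 1 ≤ j < k, then

$$g(\tau(e))=e(\tau(e))\quad\text{and}\quad g(j)\ne e(j).\tag{1}$$

**Edges.** There are three kinds:

- relays with the same owner are adjacent;
- a client of level j in e, with 1 ≤ j < k, is adjacent to r(j,e);
- a client other than $h_e$ that is special for e is adjacent to $h_e$.

Under a word f, the k points r(1,f),…,r(k−1,f), $h_f$ survive and have cost at most 1.

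**Lemma 4.3.** *Let S be a set of at most k survivors of f, none of which is special for f. Then some survivor is at distance at least 3 from S.*

*Proof.* Let 𝒥 be the smallest family with these properties:

- it contains ∅;
- it contains every set of size less than k that belongs to a client in S;
- with each J of size j ≤ k−2, it contains J ∪ {(j+1, f(j+1))}.

By induction, every label position in a set J ∈ 𝒥 is at most |J|. So the last rule always increases the size by one. If $n_j$ counts the sets of size j, then $n_0=1$ and $n_j\le k(k+1)^{j-1}+n_{j-1}$. Hence $n_j\le(k+1)^j$ and |𝒥| ≤ N.

Choose a client position t ≠ τ(f) such that:

- (a) t occurs in no set of 𝒥;
- (b) no word for which a member of S is special agrees with f at t;
- (c) for each relay r(j,g) ∈ S and each J ∈ 𝒥 of size k−1, no word that is bad for (J,f,g) agrees with f at t.

All words in (b) and (c) differ from f, so each excludes fewer than k positions. At most $1+kN+kN+k^2NR<H$ positions are excluded in total, so t exists.

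Let u = (t,f(t)) and p = {J ∪ {u} : J ∈ 𝒥}. By the bounds above, p is a client owned by u. Applying the last rule repeatedly to ∅ shows that p is special for f, so p ∉ S. Also p is not a hub, since the only hub special for f is $h_f$ and t ≠ τ(f). We check that no neighbor of p lies in S or is adjacent to S.

*Case 1: the neighbor is r(j,e), where p has level j < k in e.* Then e keeps some J ∪ {u} with |J| = j−1. The set J ∪ {(j,f(j)), u} also belongs to p and is larger, so e(j) ≠ f(j). Therefore r(j,e) and all relays adjacent to it are deleted under f.

Suppose that a client in S is adjacent to r(j,e). It has a set I of size j that e keeps. Then I ∪ {u} belongs to p, has size j+1, and is kept by e. This contradicts the level of p.

*Case 2: the neighbor is $h_e$, where p is special for e.* Then e(t) = f(t). No member of S is special for e, by hypothesis if e = f and by (b) otherwise. This excludes $h_e$ and all clients adjacent to it.

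Suppose that a relay r(j,g) ∈ S is adjacent to $h_e$. Then g ≠ e and (1) holds. If e = f, then (1) says that this relay is deleted. If e ≠ f, then e keeps J ∪ {u} for some J ∈ 𝒥 of size k−1. By (a) and (1), e is bad for (J,f,g), contradicting (c). □

*Proof of Theorem 4.1.* By Lemma 4.3, the coreset contains a special client for each of the $q^k$ words. Its size is therefore at least $q^k/(k+1)^{k-1}$, and $q=\Omega_k(z/\log z)$. A random coreset must contain such a client for each word with probability 2/3, so its expected size is at least 2/3 of this bound. □

Together with Theorem 3.3, this gives the optimal size $z^{k-o(1)}$ for every fixed k ≥ 2 and α ∈ [2,3).

## 5 Lower Bound for Summaries

**Theorem 5.1.** *There is a constant c > 0 such that the following hold for all sufficiently large k and z, with $E=z^{c\min\{\sqrt k,\,z^{1/8}\}}$, on inputs with log n = poly(k, log z).*

1. *For α < 4, every α-approximate summary scheme needs at least E bits.*
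2. *For α < 3, some input has no (α,z)-user-robust coreset with fewer than E points.*

*Moreover, fix an integer γ ≥ 1, and suppose that k is large in terms of γ and $z\ge k^{4\gamma}$. Then both statements hold with $E=z^{c_\gamma\sqrt k}$, for some $c_\gamma>0$, even if solutions may use $k^\gamma$ centers while $\mathrm{OPT}_D$ still uses k.*

In particular, no scheme with poly(k, z, log n) bits has a factor below 4.

Each word will again have a hub, but now its owner is secret. A solution of cost below 4 must reveal this owner or name a point that belongs to that word alone. To keep all other points far from the hub's cluster, we use the cover-free families of Kautz and Singleton [4], in the way Linial [8] uses them to choose colors.

**Parameters.** Fix an integer σ ≥ 3. Let s ≥ 100σ be prime, let z be large in terms of σ, and let K satisfy

$$2s^2+1\le K\le\min\{s^\sigma,z^{1/4}\}.$$

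The optimum will use 2s²+1 centers, and solutions may use K.

The label positions are $L=\mathbb F_s^2$. The client positions form a set P of Ks polynomials over $\mathbb F_s$ of degree at most σ. For t ∈ P, let L(t) ⊆ L be the graph of t. These sets have size s, and any two share at most σ elements. Put

$$T=P\sqcup L,\quad m=\lfloor z/|T|\rfloor,\quad b=\lceil s/\sigma\rceil,\quad M=\lfloor z^{s/(20\sigma)}\rfloor .$$

The values are 1,…,m. For a set G of words and a word e ∉ G, let A(e,G) be the set of positions at which e agrees with some word of G. Call e *G-heavy* if |A(e,G)| ≥ b.

**Lemma 5.2.** *There is a code of M words in which any two words agree at fewer than b positions, and every set G of at most K+1 codewords has at most K codewords that are G-heavy.*

*Proof.* Draw M words independently and uniformly. We have |T| ≤ 2Ks and m ≥ z/(4Ks). Given G, each other word is G-heavy independently, with probability at most

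$$\pi=\binom{|T|}{b}\Big(\frac{K+1}{m}\Big)^b\le\Big(\frac{48\sigma K^3s}{z}\Big)^b\le z^{-s/(9\sigma)}.$$

The last step uses $K^3s\le z^{7/8}$ and that z is large. Thus M²π < 1/2. The first property fails with probability at most M²π, and the second with probability at most $(M^2\pi)^{K+1}$. □

From now on, all words come from this code.

**Points.** There are three kinds.

- Each user (l,v) with l ∈ L owns an *anchor* a(l,v).
- For each l ∈ L and word e, the user (l,e(l)) owns a *relay* r(l,e).
- Let f ∈ G with |G| ≤ K+1. Call t ∈ P *admissible for (f,G)* if no word of G∖{f} and no G-heavy word agrees with f at t. For each admissible t, the user (t,f(t)) owns a *client* x(t,f,G).

We say that r(l,f) and x(t,f,G) *have word f*. Anchors have no word.

By Lemma 5.2, at most 2K(b−1) < 2|P|/3 positions are inadmissible for (f,G), and every position is admissible for (f,{f}). For each word f, choose a *secret* $\tau_f\in P$, and call $h_f=x(\tau_f,f,\{f\})$ its *hub*. The points and their owners do not depend on the secrets.

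**Edges.** Join each relay to the anchor with the same owner. Join $h_f$ to every other client with word f.

Finally, consider a client x = x(t,f,G) and a word e ≠ f with e(t) = f(t). By admissibility, e ∉ G and |A(e,G)| ≤ b−1. Choose l ∈ L(t) such that

$$l\notin A(e,G),\qquad l\notin L(t')\ \text{ for all }t'\in (A(e,G)\cap P)\setminus\{t\},\tag{2}$$

and join x to r(l,e). Such an l exists because at most σ(b−1) < s labels are ruled out. Since f ∈ G, condition (2) gives e(l) ≠ f(l). Hence *every relay adjacent to a client with word f is deleted under f.*

Under f, take as centers the s² surviving anchors, the s² relays with word f, and $h_f$. A surviving relay is adjacent to its anchor. A surviving client with a word other than f is adjacent to a relay with word f. The remaining clients equal $h_f$ or are adjacent to it. So these 2s²+1 centers have cost at most 1.

**Lemma 5.3.** *Let S be a set of at most K survivors of f, none of which has word f. Then S has cost at least 3. If S also contains no point owned by $(\tau_f,f(\tau_f))$, its cost is 4.*

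*Proof.* Let G consist of f and the words of the points in S. Choose an admissible $t\ne\tau_f$, and let p = x(t,f,G), which survives and is not in S. We follow all walks of length at most 3 from p.

*Case 1: the first step goes to a relay r(l,e).* This relay is deleted. So are its anchor and all neighbors of that anchor, since they have the same owner.

Every other neighbor of the relay is a client y = x(t′,g,G′) with g(t′) = e(t′) and l ∈ L(t′). By (2), either t′ = t or t′ ∉ A(e,G). In both cases, no word of G∖{f} takes the value e(t′) at t′. For t′ = t, this follows from admissibility and e(t) = f(t).

However, y and all its neighbors have words that do take this value at t′. Indeed, its client neighbors have word g, and its relay neighbors have words that agree with g at t′. Every point of S that has a word has it in G∖{f}. So none of these points is in S.

*Case 2: the first step goes to $h_f$.* The hub is not in S. Every neighbor of a client with word f has word f or is a deleted relay. So S is not reached within two steps, nor in three steps through a second client with word f.

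The remaining walks continue from $h_f$ to a relay r(l,e). From there they reach a deleted anchor or a client x(t′,g,G′) with g(t′) = e(t′) and l ∈ L(t′). If this client survives, then e(t′) = f(t′), so t′ ∈ A(e,{f}). Condition (2) for the edge from $h_f$ then forces $t'=\tau_f$. The client is therefore owned by $(\tau_f,f(\tau_f))$. □

We convert this into a bound on bits with a standard counting argument.

**Lemma 5.4.** *Let $Z_1,Z_2,\dots$ be finitely many independent random variables, and let μ be a B-bit function of them. For each possible value ν of μ and each i, let $F_{\nu,i}$ be a set with $\Pr[Z_i\in F_{\nu,i}]\le p_i$. Then the expected number of indices i with $Z_i\in F_{\mu,i}$ is at most $B+2\sum_ip_i$.*

*Proof.* Let W be this number. By Jensen's inequality and independence,

$$2^{\mathbb EW}\le\mathbb E\,2^W\le\sum_\nu\prod_i(1+p_i)\le2^{B+2\sum_ip_i}.\qquad\square$$

*Proof of Theorem 5.1.* We first treat solutions with at most K centers. For α < 3, Lemma 5.3 shows that a coreset contains a point with word f for every f. It thus has at least M points, or at least 2M/3 in expectation in the randomized case.

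For α < 4, choose the secrets independently and uniformly from P. The name of a point is its index in the construction, together with an independent uniform *tag* from a set of size |T|Ks. By Lemma 5.3, a successful output for f does one of two things:

- (A) it names a point whose owner is at position $\tau_f$;
- (B) it gives the correct name of a surviving point with word f.

For (A), condition on the shared random bits and all tags. The output for f is then determined by the summary, and it lists at most K of the Ks client positions. Applying Lemma 5.4 to the secrets, the expected number of words for which (A) occurs is at most B + 2M/s.

For (B), fix a user w. Condition on the shared random bits, the secrets, and the tags of all points not owned by w. For each f that keeps w, the names of the deleted points are now fixed, so the output is again determined by the summary. Let $Z_f$ list the tags of the points of w with word f. These lists are independent, and K fixed names include a correct name for one of these points with probability at most 1/(|T|s).

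Apply Lemma 5.4 and sum over the at most z users. Each word keeps |T| users, so the expected number of words for which (B) occurs is at most zB + 2M/s. Altogether,

$$\tfrac23M\le(z+1)B+4M/s .$$

Since s ≥ 100σ, this gives $B\ge M/(3(z+1))\ge z^{s/(40\sigma)}$.

It remains to set the parameters. For the main statement, take σ = 3 and $K=\min\{k,\lfloor z^{1/4}\rfloor\}$, and let s be the largest prime with 2s²+1 ≤ K. Then s = Θ(√K), and the required inequalities hold for large k and z. Add k−K isolated points, owned by an extra user who never leaves. The optimum is still at most 1. Every solution of cost below 4 contains all the added points, so it has at most K others, and the argument above applies to those.

For the last statement, take σ = 3γ and $K=k^\gamma$, let s be the largest prime with 2s²+1 ≤ k, and add no points. In both cases log n = O(Ks log z + log k), and names have O(log n) bits. □

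**Scope of the bounds.** Both constructions use general metrics and users who own many points. They also rely on the post-deletion benchmark. Against $\mathrm{OPT}_\emptyset$, as in the definition of [7], factor 2 is possible with k(z+1) points if time is unlimited. One keeps, from each optimal cluster, one point from each of z+1 of its owners, or from all of them if there are fewer.

## 6 Conclusion

When whole users leave a general metric space, the best factor for summaries of polynomial size is exactly 4, and a greedy algorithm attains it with O(kz) points. The best factor for polynomial-size coresets that need only contain a solution is exactly 3. Between 2 and 3, the optimal coreset size has exponent exactly k for every fixed k.

One gap remains in the exponents. For summaries with factors in [3,4) and fixed large k, we prove only that the exponent of z lies between Ω(√k) and k. It is also open where the two thresholds lie in high-dimensional Euclidean space.
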